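\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calP}{\mathcal P}
\newcommand{\calH}{\mathcal H}
\newcommand{\calF}{\mathcal F}
\newcommand{\calE}{\mathcal E}
\newcommand{\calD}{\mathcal D}
\newcommand{\bR}{\mathbb R}
\newcommand{\bT}{\mathbb T}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\NI}{\mathrm{NI}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Long-run large deviations of the NI error]{Long-run large deviations of the Nikaid\^o--Isoda error for particle dynamics in zero-sum games}
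\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Large deviations; mixed Nash equilibrium; Langevin descent-ascent; interacting particle system; sum rule}

\begin{abstract}
Langevin descent-ascent approximates the entropy-regularised equilibrium of a zero-sum game by two sets of $n$ interacting particles. We ask how reliable the particles are over very long runs, compared with independent samples from the equilibrium itself. For smooth games on tori we identify the largest Nikaid\^o--Isoda error in a run of length $e^{na}$ started at equilibrium, to leading order in $a$ and with a remainder that is polynomial in the inverse temperature. The variance in the leading term obeys an exact sum rule in which no spectral gap appears. It follows that, to leading order and at any temperature, the particles in a game of rank $r$ are at least as reliable as $n/(2r)$ independent samples. The factor $2r$ is optimal.
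\end{abstract}

\maketitle

\section{Introduction}

Continuous zero-sum games model many problems in machine learning, among them the training of generative adversarial networks. Such games often have no pure equilibrium, which has led to methods that search for mixed equilibria \cite{HLC19}. In the Langevin descent-ascent dynamics of \cite{DEJ20}, each player's strategy is the empirical measure of $n$ particles that follow noisy gradients at inverse temperature $\beta$. The quality of the output is measured by the Nikaid\^o--Isoda (NI) error.

The mean-field limit of this system has a unique stationary point, the regularised equilibrium. Global convergence is known for strongly convex-concave losses \cite{CMWW}, and for variants with two time scales \cite{Lu23} or averaged gradients \cite{LM25}. The general question, posed in \cite{WC24}, has a negative answer: Mourrat and Pillaud-Vivien \cite{MPV26} construct oscillating solutions. On the other hand, Wang and Chizat \cite{WC26} and Seo, Shin, Monmarch\'e and Choi \cite{SSMC26} show that the equilibrium is always locally stable. In \cite{SSMC26} it is also shown that the particles remain near it up to time $e^{cn}$, for some non-explicit $c>0$. These local results rest on the spectral gap of the equilibrium, which can be exponentially small in $\beta$.

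Nilsson and Nyquist \cite{NN22} prove a large deviation principle (LDP) for the particle system and its NI error on a fixed time interval, and suggest using the rate function to compare methods. Their rate function for the NI error is an infimum over measure-valued paths. It has a natural benchmark, which does not seem to have been considered. If the equilibrium were known, one could sample from it independently, and Sanov's theorem would govern the NI error. How much is lost, over an arbitrarily long run, by letting the particles interact instead? For reversible mean-field systems such questions can be approached through the free energy \cite{DG89}; see also \cite{Nit24} for particle approximation bounds free of log-Sobolev constants in convex minimisation. In a game the invariant measure is in general unknown, and each player reacts to the other's sampling error with a gain of order $\beta$.

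In this paper we answer the question in two steps. Theorem \ref{thm:main} determines, to leading order, the largest NI error that can be reached at cost $a$ over any time horizon, and shows that this is the largest error seen in a run of length $e^{na}$. The remainder is polynomial in $\beta$. Compared with \cite{SSMC26}, this gives both the leading constant in the exponential time scale and a lower bound on the exponent that decays at most polynomially in $\beta$. Theorem \ref{thm:sum} is an exact sum rule for the variance in the leading term. It bounds the loss relative to independent sampling by twice the rank of the game, and by a power of $\log\beta$ for any analytic game. Proposition \ref{prop:sharp} shows that the first bound is sharp.

Throughout, $n\to\infty$ with $\beta$ fixed, and the degree of the polynomial depends on the dimension. Bounds for finite $n$, and the best degree, are left for future work.

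\subsection*{Notation}
We write $\calP(\mathcal S)$ for the probability measures on $\mathcal S$ with the weak topology, $\langle\phi,\gamma\rangle=\int\phi\,d\gamma$, and $H(\cdot|\cdot)$ for relative entropy. The time-$t$ marginal of a law $\theta$ on paths is $\theta_t$. With $\rho$ the equilibrium defined below, $\|\cdot\|_q$ is the norm of $L^q(\rho)$ and $(\cdot,\cdot)$ is the inner product of $L^2(\rho)$. We set $\|u\|_{C^1}=\|u\|_\infty+\|\nabla u\|_\infty$. Constants $C$ depend only on the loss function and may change from line to line. We write $A\lesssim B$ if $A\le C\beta^pB$, where $p$ depends only on the dimension.

\section{Definitions and model setup}

Let $\bT=\bR/2\pi\mathbb Z$, $\calX=\bT^{d_x}$, $\calY=\bT^{d_y}$, $\calZ=\calX\times\calY$ and $d=d_x+d_y$. The $x$-player minimises a loss $l:\calZ\to\bR$ and the $y$-player maximises it.

\begin{assumption}
The loss $l$ is smooth and $\beta\ge1$.
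\end{assumption}

The \emph{rank} of the game is the least $r\le\infty$ such that $l$ is a sum of $r$ products $u_i(x)h_i(y)$. For $\gamma\in\calP(\calZ)$ and $z=(x,y)$, set
\[
G_\gamma(z)=\int\big(l(x',y)-l(x,y')\big)\,\gamma(dx',dy'),\qquad \NI(\gamma)=\max_{z\in\calZ}G_\gamma(z).
\]
This is the NI error of the two marginals of $\gamma$, and it lies in $[0,2\|l\|_\infty]$. As in \cite{NN22}, we join the players' particles into pairs $Z^i=(X^i,Y^i)$. After speeding up time by $\beta$, which affects none of our conclusions, Langevin descent-ascent reads
\[
dZ^i_t=\beta\nabla G_{\gamma^n_t}(Z^i_t)\,dt+\sqrt2\,dB^i_t,\qquad \gamma^n=\frac1n\sum_{i=1}^n\delta_{Z^i},
\]
with independent Brownian motions $B^i$. Initial positions are deterministic; random ones are covered by conditioning. The \emph{regularised equilibrium} is the unique probability measure $\rho=\mu^*\otimes\nu^*$ with density proportional to $e^{\beta G_\rho}$ \cite{DEJ20}. We also denote its density by $\rho$, and put $G=G_\rho$. All derivatives of $G$ are bounded independently of $\beta$.

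For $\theta\in\calP(C([0,T]:\calZ))$, let $J_T(\theta)$ be the infimum of $\frac14\bE\int_0^T|w_t|^2dt$ over adapted controls $w$ and weak solutions, with law $\theta$, of
\begin{equation}\label{eq:control}
dZ_t=\big(\beta\nabla G_{\theta_t}(Z_t)+w_t\big)dt+\sqrt2\,dB_t .
\end{equation}
The main theorem of \cite{NN22}, which builds on \cite{BDF12}, applies to periodic losses and passes to the torus by contraction. It states that if $\gamma_0^n\to\gamma_0$, then $\gamma^n$ satisfies an LDP with speed $n$, whose rate function is $J_T$ on $\{\theta_0=\gamma_0\}$ and infinite elsewhere. In particular $\gamma^n_t$ converges, locally uniformly in $t$, to the mean-field solution started from $\gamma_0$. Since $\calP(\calZ)$ is compact, passing to subsequences makes the bounds uniform over initial positions $\mathbf z\in\calZ^n$: for closed $\mathcal C$ and open $\mathcal O$,
\begin{align}
\limsup_n\tfrac1n\log\sup_{\mathbf z}\bP_{\mathbf z}(\gamma^n\in\mathcal C)&\le-\inf_{\mathcal C}J_T,\label{eq:up}\\
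\liminf_n\tfrac1n\log\inf_{\mathbf z}\bP_{\mathbf z}(\gamma^n\in\mathcal O)&\ge-\sup_{\gamma\in\calP(\calZ)}\ \inf_{\theta\in\mathcal O,\,\theta_0=\gamma}J_T(\theta).\label{eq:low}
\end{align}

We next describe the linearisation at $\rho$. Let $\calH_x$ and $\calH_y$ be the mean-zero functions in $L^2(\mu^*)$ and $L^2(\nu^*)$, and let $\calH=\calH_x\oplus\calH_y\subset L^2(\rho)$. Define $\phi^z\in\calH$ and the vector field $v[\gamma]$ by
\[
\phi^z(x',y')=l(x',y)-l(x,y')-G(z),\qquad v[\gamma](z)=\beta\nabla_z\langle\phi^z,\gamma\rangle .
\]
Then
\begin{equation}\label{eq:NI}
\NI(\gamma)=\max_z\big\{G(z)+\langle\phi^z,\gamma\rangle\big\},\qquad \beta\nabla G_\gamma=\beta\nabla G+v[\gamma].
\end{equation}
The operator $M=-\Delta-\beta\nabla G\cdot\nabla$ is self-adjoint on $L^2(\rho)$, has compact resolvent, and preserves $\calH_x$ and $\calH_y$. We put $P_t=e^{-tM}$. By comparison with the uniform measure, the spectral gap of $M$ is at least $\lambda=e^{-C\beta}$.

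Let $K:\calH_y\to\calH_x$ map $g$ to $\int l(\cdot,y)g(y)\nu^*(dy)$ minus its mean. On $\calH$, define
\[
S(f+g)=\beta(Kg-K^*f),\qquad\text{equivalently}\qquad S\xi=\beta\int\phi^z\,\xi(z)\,\rho(dz).
\]
The operator $S$ is antisymmetric and satisfies $\|S\xi\|_{C^1}\le C\beta\|\xi\|_2$. Because its kernel is smooth, $S$ is trace class and $SM$ extends to a bounded operator. Integration by parts gives, for smooth $\psi\in\calH$,
\begin{equation}\label{eq:lin}
\langle v[\gamma]\cdot\nabla\psi,\rho\rangle=\langle SM\psi,\gamma\rangle .
\end{equation}
The linearised dynamics therefore acts on test functions through $Q_t=e^{-t(I-S)M}$. For $\phi,\psi\in\calH$ we write $\phi_t=Q_t\phi$ and
\[
\Sigma(\phi,\psi)=2\int_0^\infty(\phi_t,M\psi_t)\,dt,\qquad \Sigma(\phi)=\Sigma(\phi,\phi)=2\int_0^\infty\|\nabla\phi_t\|_2^2\,dt .
\]
This is the stationary covariance of the linearised fluctuations. Without interaction, that is for $S=0$, we have $\Sigma(\phi)=\|\phi\|_2^2$.

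\section{Long-run large deviations of the NI error}

The largest NI error that can be reached from equilibrium at cost $a$, over all horizons, is
\[
\mathcal N(a)=\sup\{\NI(\theta_T):\ T>0,\ \theta_0=\rho,\ J_T(\theta)\le a\}.
\]
We compare it with
\[
\calE(a)=\max_{z\in\calZ}\Big\{G(z)+\sqrt{2a\,\Sigma(\phi^z)}\Big\}.
\]

\begin{theorem}\label{thm:main}
There are $C=C(l)$ and $p=p(d)$ such that, for all $\beta\ge1$ and $a>0$,
\begin{equation}\label{eq:main}
\calE(a)-C\beta^pa^{3/4}\le\mathcal N(a)\le\calE(a)+C\beta^pa .
\end{equation}
Moreover, suppose that $\gamma^n_0\to\gamma_0$, that the mean-field solution started from $\gamma_0$ converges to $\rho$, and that $n^{-1}\log T_n\to a$. Then there is $t_0\geq0$ such that, with probability tending to one, the bounds \eqref{eq:main} hold with $\mathcal N(a)$ replaced by $\sup_{t_0\le t\le T_n}\NI(\gamma^n_t)$. If $\gamma_0=\rho$, one can take $t_0=0$.
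\end{theorem}

The difficulty is that the relevant paths last for a time that can be exponential in $\beta$. Estimating the nonlinear terms by the Poincar\'e inequality would cost a power of $1/\lambda$. We measure gradients in $L^1(\rho)$ instead, where only $\log(1/\lambda)$ is lost.

The proof uses four lemmas. The first applies the level-set method of Talenti \cite{Tal76} on cubes where $\rho$ is nearly constant. It plays the role that entrywise perturbation bounds play for finite Markov chains \cite{OC93}.

\begin{lemma}\label{lem:grad}
For smooth $u:\calZ\to\bR$,
\[
\|\nabla u\|_1\lesssim\|Mu\|_1,\qquad \int_0^\infty\|\nabla P_tu\|_1\,dt\lesssim\|u\|_1 .
\]
\end{lemma}

\begin{proof}
Almost every $c$ is a regular value of $u$, and then the divergence theorem gives
\begin{equation}\label{eq:flux}
\int_{\{u=c\}}|\nabla u|\,\rho=\int_{\{u>c\}}Mu\,d\rho\le\|Mu\|_1 .
\end{equation}
Divide $\calZ$ into $\lceil\beta\rceil^d$ equal cubes. On each cube $D$, the density $\rho$ is within a factor $C$ of a constant $\rho_D$. Let $V(c)$ be the volume of $D\cap\{u>c\}$ and $A(c)$ the area of $D\cap\{u=c\}$. By the coarea formula, $-V'(c)\ge\int_{D\cap\{u=c\}}|\nabla u|^{-1}$ for almost every $c$. Cauchy--Schwarz and \eqref{eq:flux} yield
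\[
A(c)^2\le-C\,V'(c)\,\|Mu\|_1/\rho_D .
\]
The relative isoperimetric inequality gives $A\ge C^{-1}\min(V,|D|-V)^{1-1/d}$. Hence
\[
\int_D|\nabla u|\,d\rho\le C\rho_D\int A(c)\,dc\le C\|Mu\|_1\int_0^{|D|}\frac{dV}{\min(V,|D|-V)^{1-1/d}}\le\frac C\beta\|Mu\|_1 .
\]
Summing over the cubes proves the first bound.

For the second bound, consider short times first. The function $h_t=\rho P_tu$ solves $\partial_th=\Delta h-\beta\nabla G\cdot\nabla h-\beta h\Delta G$, and its norm in $L^1(dz)$ is at most $\|u\|_1$. By Duhamel's formula for the heat semigroup, $N(t)=\|\nabla h_t\|_{L^1(dz)}$ satisfies
\[
N(t)\le Ct^{-1/2}\|u\|_1+C\beta\int_0^t(t-s)^{-1/2}\big(N(s)+\|u\|_1\big)ds .
\]
Thus $N(t)\le Ct^{-1/2}\|u\|_1$ when $t$ is at most a small multiple of $\beta^{-2}$. Since $\rho\nabla P_tu=\nabla h_t-\beta h_t\nabla G$, the semigroup property gives $\|\nabla P_tu\|_1\lesssim t^{-1/2}\|u\|_1$ for $t\le2$.

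For long times, note that $\rho^{1/2}M\rho^{-1/2}=-\Delta+U$ with $|U|\le C\beta^2$. The Feynman--Kac formula gives $\|P_1u\|_\infty\le e^{C\beta^2}\|u\|_1$. With $1/q=1-1/(2\beta^2)$, interpolation gives $\|P_1u\|_q\le C\|u\|_1$. By Stein's theorem \cite[Chapter III]{St70}, for $1<q\le2$ a symmetric Markov semigroup extends analytically to contractions of $L^q$ on the sector $|\arg t|<\pi(1-1/q)$. Cauchy's estimate then gives $\|MP_t\|_{q\to q}\le C\beta^2/t$. Also $\|MP_t\|_{2\to2}\le1/(\lambda t^2)$, by the spectral theorem. Combining these with the first bound,
\[
\|\nabla P_{t+1}u\|_1\lesssim\min\big(t^{-1},e^{C\beta^2}t^{-2}\big)\|u\|_1 .
\]
The integral of the minimum over $t\ge1$ is $1+C\beta^2$.
\end{proof}

Let $\calF\subset\calH$ consist of the functions $\phi^z$ and $\beta e\cdot\nabla_z\phi^z$, for $z\in\calZ$ and unit vectors $e$. Their $C^2$ norms are at most $C\beta$, and
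\begin{equation}\label{eq:vF}
\|v[\gamma]\|_\infty\le\sup_{\phi\in\calF}|\langle\phi,\gamma\rangle| .
\end{equation}
For a given $\phi$ we write $R_t=SM\phi_t$, so that $\dot\phi_t=-M\phi_t+R_t$.

\begin{lemma}\label{lem:Q}
The form $\Sigma$ is bounded on $\calH$. There is $\Lambda$ with $1\le\Lambda\lesssim1$ such that, for all $\phi\in\calF$,
\[
2\sup_{t\ge0}\|\phi_t\|_{C^1}+\int_0^\infty\big(\|R_t\|_{C^1}+\|\nabla\phi_t\|_1\big)dt\le\Lambda,
\]
and hence $\Sigma(\phi)\le\Lambda^2$. For fixed $\beta$, $\|\phi_t\|_{C^1}+\int_t^\infty\|R_s\|_\infty ds\to0$ as $t\to\infty$, uniformly over $\calF$.
\end{lemma}

\begin{proof}
Work in the complexification of $\calH$. Let $\operatorname{Re}\zeta\ge0$ and $\xi=(\zeta+(I-S)M)\psi$. Antisymmetry of $S$ gives $\operatorname{Re}(\xi,M\psi)\ge\|M\psi\|_2^2$. Therefore
\begin{equation}\label{eq:res}
\|M\psi\|_2\le\|\xi\|_2,\qquad |\zeta|\,\|\psi\|_2\le c\|\xi\|_2,\qquad c=2+\|S\|\le C\beta .
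\end{equation}
By the Fredholm alternative the resolvent exists, and its norm is at most $c/|\zeta|$. A Neumann series extends it to $|\arg\zeta|\le\pi/2+1/(2c)$, with norm at most $2c/|\zeta|$. The contour integral for analytic semigroups gives $\|Q_t\|+t\|(I-S)MQ_t\|\le Cc^2$, so $\|MQ_t\|\lesssim1/t$ by \eqref{eq:res} with $\zeta=0$. Using $\|Q_t\|\le\lambda^{-1}\|MQ_t\|$ and $MQ_t=MQ_{t/2}Q_{t/2}$, we get
\[
\|Q_t\|\lesssim\min\big(1,(\lambda t)^{-1}\big),\qquad \|MQ_t\|\lesssim\min\big(t^{-1},\lambda^{-1}t^{-2}\big).
\]
Integrating the derivative of $\|\phi_t\|_2^2$ gives
\begin{equation}\label{eq:bdd}
\Sigma(\phi)=\|\phi\|_2^2+2\int_0^\infty(\phi_t,SM\phi_t)\,dt,
\end{equation}
so $\Sigma$ is bounded.

For $\phi\in\calF$ we also have $\|M\phi_t\|_2\le\|Q_t(I-S)M\phi\|_2\lesssim1$. By Lemma \ref{lem:grad},
\[
\|R_t\|_{C^1}+\|\nabla\phi_t\|_1\lesssim\|M\phi_t\|_2\lesssim\min\big(1,t^{-1},\lambda^{-1}t^{-2}\big).
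\]
The minimum has integral $2+\log(1/\lambda)\le C\beta$.

Since $|\nabla^2G|\le C$, the Bakry--\'Emery gradient bounds \cite{BGL14} give $\|\nabla P_tu\|_\infty\le C\|\nabla u\|_\infty$ for $t\le1/\beta$, and $\|\nabla P_{1/\beta}u\|_\infty\le C\sqrt\beta\|u\|_\infty$. Thus $\|P_t\|_{C^1\to C^1}\lesssim1$ for all $t$. On mean-zero functions this norm tends to zero, by the spectral gap and the $L^1\to L^\infty$ bound on $P_1$. The remaining claims follow from $\phi_t=P_t\phi+\int_0^tP_{t-s}R_s\,ds$ and dominated convergence.
\end{proof}

We enlarge $\Lambda$ so that it also bounds the constant in the second inequality of Lemma \ref{lem:grad}. Let $v_s$ be a vector field that is continuous in $(s,z)$ together with all its space derivatives. We denote by $\bP^v_\gamma$ the law of the diffusion with generator $-M+v_s\cdot\nabla$ and initial law $\gamma$.

\begin{lemma}\label{lem:pert}
Suppose that $\|v\|_\infty\le m$, where $0<m\le1/(2\Lambda)$.
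\begin{enumerate}
\item The time-$s$ marginal of $\bP^v_\rho$ is $(1+f_s)\rho$, with $\|f_s\|_\infty\le2\Lambda m$.
\item For bounded $g,g'$ and $|\kappa|\Lambda m\le1/2$, the expectation $\bE^{\kappa v}_\rho[g(Z_s)g'(Z_{s'})]$ is a power series in $\kappa$ whose $k$th coefficient is at most $(k+1)(\Lambda m)^k\|g\|_\infty\|g'\|_\infty$ in modulus.
\item The laws of $(Z_\tau)_{\tau\ge s}$ under $\bP^v_\gamma$ and $\bP^v_\rho$ differ by at most $C_\beta e^{-c_\beta s}$ in total variation, where $C_\beta,c_\beta>0$ depend only on $l$ and $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi_{s,s'}$ propagate densities with respect to $\rho$ from time $s$ to time $s'$. By the maximum principle, bounded densities stay bounded on finite intervals. It\^o's formula gives, for smooth $u$,
\[
(u,\Pi_{s,s'}f)=(u,P_{s'-s}f)+\int_s^{s'}\big(v_\tau\cdot\nabla P_{s'-\tau}u,\ \Pi_{s,\tau}f\big)\,d\tau .
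\]
By Lemma \ref{lem:grad} and duality, the integral defines an operator on bounded functions of time and space that is linear in $v$ and has norm at most $\Lambda m$. So $\Pi_{s,s'}$ is given by a Neumann series, whose $k$th term is homogeneous of degree $k$ in $v$ and has norm at most $(\Lambda m)^k$ on $L^\infty$. This proves (1). It also proves (2), since for $s\le s'$ the expectation is $(g',\Pi_{s,s'}(g\,\Pi_{0,s}1))$, computed with the field $\kappa v$.

The drift is bounded by $C\beta$, so the unit-time transition densities have a positive lower bound depending only on $l$ and $\beta$ \cite{Ar68}. Doeblin's argument gives (3).
\end{proof}

\begin{lemma}\label{lem:key}
There is a function $\omega(t)\to0$ as $t\to\infty$, depending only on $l$ and $\beta$, with the following property. Let $J_T(\theta)\le a\le1$, let $t\le T$, and suppose that $\|v[\theta_s]\|_\infty\le m$ for $s\le t$, where $0<m\le1/(2\Lambda)$. Then, for $\phi\in\calF$,
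\[
|\langle\phi,\theta_t\rangle|\le\sqrt{2a\Sigma(\phi)}+5\Lambda^2(a+m^2)+\omega(t).
\]
If $\theta_0=\rho$, the term $\omega(t)$ can be omitted.
\end{lemma}

\begin{proof}
Put $v_s=v[\theta_s]$ and consider the path functional
\[
F=\phi(Z_t)-\phi_t(Z_0)+\int_0^tR_{t-s}(Z_s)\,ds .
\]
By Lemma \ref{lem:Q}, $|F|\le\Lambda$ however large $t$ is. By \eqref{eq:lin},
\begin{equation}\label{eq:id}
\langle\phi,\theta_t\rangle=\langle\phi_t,\theta_0\rangle+\bE_\theta F-\int_0^t\langle v_s\cdot\nabla\phi_{t-s},\rho\rangle\,ds .
\end{equation}
For any field $\tilde v$ and initial law $\gamma$, It\^o's formula shows that under $\bP^{\tilde v}_\gamma$
\begin{equation}\label{eq:ito}
F=\int_0^t(\tilde v_s\cdot\nabla\phi_{t-s})(Z_s)\,ds+\sqrt2\int_0^t\nabla\phi_{t-s}(Z_s)\cdot dB_s .
\end{equation}
By Lemma \ref{lem:pert}(1), $\bE^v_\rho F$ differs from the integral in \eqref{eq:id} by at most $2\Lambda^2m^2$. Hence
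\begin{equation}\label{eq:a}
|\langle\phi,\theta_t\rangle|\le|\langle\phi_t,\theta_0\rangle|+|\bE_\theta F-\bE_\rho^vF|+2\Lambda^2m^2 .
\end{equation}

Girsanov's theorem, applied to \eqref{eq:control}, gives $H(\theta|\bP^v_{\theta_0})\le a$ on $[0,t]$. Under any law we have Bernstein's bound $\log\bE e^{\pm s(F-\bE F)}\le s^2\bE F^2/(2(1-s\Lambda))$ for $0<s<1/\Lambda$. Inserting it in the variational formula for entropy and optimising over $s$, as in \cite{BLM13}, yields
\begin{equation}\label{eq:b}
|\bE_\theta F-\bE^v_{\theta_0}F|\le\sqrt{2a\,\bE^v_{\theta_0}F^2}+\Lambda a .
\end{equation}

To bound the second moment, expand $F^2$ and apply Lemma \ref{lem:pert}(2). Write $x=\kappa\Lambda m$. For $|x|\le1/2$ we have $\sum_{k\ge2}(k+1)|x|^k\le8x^2$, and so
\[
0\le\bE^{\kappa v}_\rho F^2\le c_0+c_1x+8\Lambda^2x^2
\]
for some $c_1\in\bR$. Here $c_0=\bE^0_\rho F^2\le\Sigma(\phi)\le\Lambda^2$, by \eqref{eq:ito}. Taking $x=\pm\sqrt{c_0}/(2\Lambda)$, or letting $x\to0$ if $c_0=0$, shows that $|c_1|\le6\Lambda\sqrt{c_0}$. At $\kappa=1$ this gives
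\begin{equation}\label{eq:c}
\bE^v_\rho F^2\le\big(\sqrt{\Sigma(\phi)}+3\Lambda^2m\big)^2 .
\end{equation}
If $\theta_0=\rho$, then $\langle\phi_t,\theta_0\rangle=0$. The claim follows from \eqref{eq:a}--\eqref{eq:c}, because $3\Lambda^2m\sqrt{2a}+\Lambda a+2\Lambda^2m^2\le5\Lambda^2(a+m^2)$.

For general $\theta_0$, Lemma \ref{lem:Q} shows that $F$ differs from $\phi(Z_t)+\int_{t/2}^tR_{t-s}(Z_s)ds$ by a uniform $o(1)$ as $t\to\infty$. By Lemma \ref{lem:pert}(3), the first two moments of $F$ under $\bP^v_{\theta_0}$ and $\bP^v_\rho$ therefore differ by $o(1)$, uniformly in $\theta$ and $\phi$. Since also $\|\phi_t\|_\infty\to0$, the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with the trivial cases. The stationary solution shows that $\mathcal N(a)\ge\NI(\rho)$. Likewise, for any $\epsilon>0$ and any sufficiently large fixed $t$, we have $\NI(\gamma_t^n)\ge\NI(\rho)-\epsilon$ with probability tending to one. Moreover $\NI\le2\|l\|_\infty$ and $0\le\calE(a)\le\NI(\rho)+\Lambda\sqrt{2a}$. For $a\ge a_0=(100\Lambda)^{-8}$ these facts imply the theorem, since $1/a_0\lesssim1$. From now on let $a<a_0$ and $m=2\Lambda\sqrt a$.

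\emph{Upper bounds.} The set
\[
\calD=\big\{\gamma:\ \|v[\gamma]\|_\infty<m,\ \ \NI(\gamma)<\calE(a)+27\Lambda^4a\big\}
\]
is an open neighbourhood of $\rho$. Choose $T$ such that $\omega(t)\le\Lambda^4a$ for $t\ge T$. Suppose that $\theta$ has cost at most $a$, that $\|v[\theta_s]\|_\infty\le m$ for $s\le t$, and that either $\theta_0=\rho$ or $t\ge T$. By Lemma \ref{lem:key},
\[
|\langle\phi,\theta_t\rangle|\le\sqrt{2a\Sigma(\phi)}+26\Lambda^4a\le\tfrac34m,\qquad\phi\in\calF .
\]
Hence $\theta_t\in\calD$, by \eqref{eq:NI} and \eqref{eq:vF}. Applied at a first exit time, this shows that a path from $\rho$ of cost at most $a$ never leaves $\calD$. The upper bound in \eqref{eq:main} follows.

For the particles we split time into blocks, as in Freidlin--Wentzell theory \cite{FW12}. By the previous paragraph, $J_{2T}\ge a$ on the closed set
\[
\mathcal C=\big\{\theta:\ \text{for some }t\in[T,2T],\ \ \theta_t\notin\calD\ \text{ and }\ \sup\nolimits_{s\le t}\|v[\theta_s]\|_\infty\le m\big\}.
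\]
Take any $t_0$ such that the mean-field solution lies in $\calD$ for all $t\geq t_0$. Let $\tau_n$ be the first $t\ge t_0$ with $\gamma^n_t\notin\calD$. By the law of large numbers, $\bP(\tau_n\le t_0+T)\to0$. If $\tau_n-t_0\in[(k+1)T,(k+2)T]$ for an integer $k\ge0$, then the empirical measure of the paths on $[t_0+kT,t_0+(k+2)T]$ belongs to $\mathcal C$. The Markov property and \eqref{eq:up} give, for $0<a'<a$,
\begin{equation}\label{eq:stay}
\bP(\tau_n\le e^{na'})\le o(1)+e^{n(a'-a)+o(n)}\to0 .
\end{equation}
To reach the horizon $T_n$, apply \eqref{eq:stay} with a slightly larger value of $a$ and use the continuity of $\calE$. This gives the upper bound $\calE(a)+28\Lambda^4a$. The same $t_0$ can be used for both values of $a$.

\emph{Lower bounds.} Let $z$ attain the maximum in $\calE(a)$ and put $\phi=\phi^z$. If $\Sigma(\phi)\le\sqrt a$, then $\calE(a)\le\NI(\rho)+\sqrt2a^{3/4}$ and the trivial bounds suffice. Otherwise set
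\[
\delta=10\Lambda^2a^{1/4}\le10^{-3},\qquad\kappa=(1-\delta)\sqrt{2a/\Sigma(\phi)}\le\sqrt2a^{1/4},\qquad w_s=2\kappa\nabla\phi_{T-s},
\]
where the horizon $T$ is to be chosen anew. Let $\theta$ be the law of the solution of \eqref{eq:control} with an arbitrary initial law $\gamma$ and the feedback control $w_s(Z_s)$. We switch the control off from the first time $t_1$ at which $v_s=v[\theta_s]$ satisfies $\|v_s\|_\infty\ge2m$. This time is deterministic, and we set $t_1=\infty$ if there is none.

Before $t_1$, the law $\theta$ agrees with $\bP^{v+w}_\gamma$, and $2\Lambda\|v_s+w_s\|_\infty\le2\Lambda(2m+\kappa\Lambda)\le\delta$. By Lemma \ref{lem:pert}, $\theta_s$ is then within $C_\beta e^{-c_\beta s}$ in total variation of $(1+f_s)\rho$, where $\|f_s\|_\infty\le\delta$. Since $\|\nabla\phi_t\|_\infty\to0$, this exponential error contributes $o(1)$ to the integrals below as $T\to\infty$, uniformly in $\gamma$. For large $T$ we obtain
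\[
J_T(\theta)\le\kappa^2\int_0^{t_1\wedge T}\langle|\nabla\phi_{T-s}|^2,\theta_s\rangle\,ds\le(1+\delta)(1-\delta)^2a+o(1)\le(1-\delta)a .
\]
If $t_1=\infty$, then \eqref{eq:id} and \eqref{eq:ito} give, again for large $T$,
\begin{align*}
\langle\phi,\theta_T\rangle&=\langle\phi_T,\gamma\rangle+\int_0^T\langle v_s\cdot\nabla\phi_{T-s},\theta_s-\rho\rangle\,ds+2\kappa\int_0^T\langle|\nabla\phi_{T-s}|^2,\theta_s\rangle\,ds\\
&\ge-2m\delta\Lambda+(1-\delta)^2\sqrt{2a\Sigma(\phi)}-o(1)\\
&>\sqrt{2a\Sigma(\phi)}-70\Lambda^4a^{3/4}.
\end{align*}
Fix such a $T$. From every initial law there is thus a path of cost at most $(1-\delta)a$ in the open set
\[
\mathcal O=\big\{\theta:\ \sup\nolimits_{s\le T}\|v[\theta_s]\|_\infty>m\ \text{ or }\ \NI(\theta_T)>\calE(a)-70\Lambda^4a^{3/4}\big\}.
\]
For $\gamma=\rho$ the path stays in $\calD$, so the second alternative holds. This proves the lower bound in \eqref{eq:main}.

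For the particles, take $(1-\delta)a<a'<a$ and divide $[t_0,e^{na'}]$ into blocks of length $T$. By \eqref{eq:low}, each block realises $\mathcal O$ with conditional probability at least $e^{-n(1-\delta)a-o(n)}$ given the past. With probability tending to one some block does so, and by \eqref{eq:stay} it does so through the second alternative. Since $e^{na'}\le T_n$ for large $n$, the proof is complete.
\end{proof}

A first consequence is a Bernstein-type bound on the rate function of the NI error, valid for every horizon and every size of deviation.

\begin{corollary}\label{cor:bern}
Let $\sigma^2=\max_z\Sigma(\phi^z)$ and $\varepsilon>0$. If $\theta_0=\rho$ and $\NI(\theta_T)\ge\NI(\rho)+\varepsilon$, then
\[
J_T(\theta)\ge a_\varepsilon:=\frac{\varepsilon^2}{2(\sigma^2+C\beta^p\varepsilon)} .
\]
If $\gamma^n_0\to\rho$ and $0<a<a_\varepsilon$, then with probability tending to one $\NI(\gamma^n_t)<\NI(\rho)+\varepsilon$ for all $t\le e^{na}$.
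\end{corollary}

\begin{proof}
We have $\calE(a)\le\NI(\rho)+\sigma\sqrt{2a}$. With $x=\sigma^2/(\sigma^2+C\beta^p\varepsilon)$ and $a<a_\varepsilon$,
\[
\sigma\sqrt{2a}+C\beta^pa<\varepsilon\big(\sqrt x+(1-x)/2\big)\le\varepsilon .
\]
Both claims now follow from Theorem \ref{thm:main}.
\end{proof}

\section{A sum rule and a comparison with independent sampling}

It remains to understand $\Sigma$. Let $s_1,s_2,\dots$ be the singular values of $K$, and define the \emph{effective rank}
\[
r_\beta=\sum_j\frac{\beta^2s_j^2}{1+\beta^2s_j^2} .
\]
The same quantity is known as the effective dimension in kernel regression \cite{CDV07}.

\begin{theorem}\label{thm:sum}
There are non-negative trace-class operators $D_x$ on $\calH_x$ and $D_y$ on $\calH_y$ such that, for $f\in\calH_x$ and $g\in\calH_y$,
\begin{align*}
\Sigma(f)&=\big(f,(I+\beta^2KK^*)^{-1}f\big)+(f,D_xf),\\
\Sigma(g)&=\big(g,(I+\beta^2K^*K)^{-1}g\big)+(g,D_yg).
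\end{align*}
They satisfy
\begin{equation}\label{eq:sum}
\tr D_x+\tr D_y=2r_\beta .
\end{equation}
\end{theorem}

The first term in each line is smaller than the variance under independent sampling, by an operator of trace $r_\beta$. The proof identifies the second term as twice the variance caused by the opponent's noise. By \eqref{eq:sum} the two effects cancel in total, whatever the spectrum of $M$. In particular, if no observable in $\calH$ has larger variance than under independent sampling, then none has smaller variance.

The first half of the proof uses the signature symmetry familiar from reciprocal linear systems \cite{Wil72}. The second half is a trace version of the cancellation behind the $H^{-1}$ estimates in \cite{WC26}.

\begin{proof}[Proof of Theorem \ref{thm:sum}]
Define $\Xi$ on $\calH$ by $\Xi(f+g)=f-g$. Then $\Xi M=M\Xi$ and $\Xi S=-S\Xi$. For smooth $\phi\in\calH$,
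\begin{align*}
\partial_s(\phi_s,\Xi M\phi_t)&=-(M\phi_s,(I+S)\Xi M\phi_t)\\
&=-(M\phi_s,\Xi(I-S)M\phi_t)=\partial_t(\phi_s,\Xi M\phi_t),
\end{align*}
so $(\phi_s,\Xi M\phi_t)$ depends only on $s+t$. Integrating $\dot\phi_t=-(I-S)M\phi_t$ gives $\int_0^\infty M\phi_t\,dt=(I-S)^{-1}\phi$. Therefore
\[
2\int_0^\infty\big(\|\nabla_x\phi_t\|_2^2-\|\nabla_y\phi_t\|_2^2\big)dt=2\int_0^\infty(\Xi\phi,M\phi_{2t})\,dt=\big(\Xi\phi,(I-S)^{-1}\phi\big).
\]
The symmetric part of $(I-S)^{-1}$ is $(I-S^2)^{-1}$, and $-S^2=\beta^2(KK^*\oplus K^*K)$. Taking $\phi=f$ and $\phi=g$ gives the two formulas, with
\[
(f,D_xf)=4\int_0^\infty\|\nabla_yQ_tf\|_2^2\,dt,\qquad(g,D_yg)=4\int_0^\infty\|\nabla_xQ_tg\|_2^2\,dt .
\]
These forms are non-negative and bounded, so the formulas extend to all $f$ and $g$.

Next, integrating the derivative of $(\phi_t,M\phi_t)$ gives $(\phi,M\phi)=\Sigma((I-S)M\phi,\phi)$. Let $(e_k)$ be the union of orthonormal eigenbases of $M$ in $\calH_x$ and $\calH_y$. For $\phi=e_k$ the eigenvalue cancels, leaving
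\[
\Sigma(e_k)=1+\Sigma(Se_k,e_k).
\]
Regard $\Sigma$ as a bounded symmetric operator. Since $S$ is trace class and antisymmetric, the series $\sum_k\Sigma(Se_k,e_k)$ converges absolutely to $\tr(\Sigma S)=0$. Hence
\[
\tr D_x+\tr D_y=\sum_k\Big(\Sigma(e_k)-\big(e_k,(I-S^2)^{-1}e_k\big)\Big)=\tr\big(I-(I-S^2)^{-1}\big)=2r_\beta .\qedhere
\]
\end{proof}

For independent samples from $\rho$, Sanov's theorem replaces $\mathcal N(a)$ by the quantity $\sup\{\NI(\gamma):H(\gamma|\rho)\le a\}$. This equals
\[
\calE_0(a)=\max_{z\in\calZ}\big\{G(z)+\sqrt{2a}\,\|\phi^z\|_2\big\}
\]
up to an error $Ca$. The upper bound follows as in \eqref{eq:b}, and the lower bound by testing with the measures $(1+\kappa\phi^z)\rho$. Using $n/\chi$ samples in place of $n$ amounts to replacing $a$ by $\chi a$. The next result therefore says that, up to the remainder in \eqref{eq:main}, the particles are at least as reliable as $n/\chi$ independent samples.

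\begin{corollary}\label{cor:comp}
Let the game have rank $r\le\infty$ and put $\chi=2\min(r,1+r_\beta)$. Then $\Sigma(\phi^z)\le\chi\|\phi^z\|_2^2$ for all $z$, and consequently
\[
\calE(a)\le\calE_0(\chi a),\qquad\mathcal N(a)\le\calE_0(\chi a)+C\beta^pa .
\]
As $\beta\to\infty$ we have $\chi=O(\beta^\epsilon)$ for every $\epsilon>0$. If $l$ is analytic, then $\chi=O((\log\beta)^{\min(d_x,d_y)})$.
\end{corollary}

\begin{proof}
Suppose that $\phi^z\in E_x\oplus E_y$, with $E_x\subset\calH_x$ and $E_y\subset\calH_y$ finite-dimensional. Since $\Sigma\geq0$, $\Sigma(\phi^z)$ is at most $\|\phi^z\|_2^2$ times the trace of $\Sigma$ over $E_x\oplus E_y$. For the spans of the two components of $\phi^z$, Theorem \ref{thm:sum} bounds this trace by $2+2r_\beta$.

If $l=\sum_{i=1}^ru_i(x)h_i(y)$, let $E_x$ and $E_y$ be the spans of the centred $u_i$ and $h_i$. They contain the components of $\phi^z$ and the ranges of $K$ and $K^*$. The trace is then at most
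\[
(\dim E_x-r_\beta)+(\dim E_y-r_\beta)+2r_\beta\le2r .
\]

Finally, if $l'$ has rank $r'$, then $\sum_{j>r'}s_j^2\le\|l-l'\|_\infty^2$, so $r_\beta\le r'+\beta^2\|l-l'\|_\infty^2$. Truncate the Fourier series of $l$ in the lower-dimensional variable at frequency $N$. The rank is $O(N^{\min(d_x,d_y)})$. The error decays faster than any power of $N$, and exponentially if $l$ is analytic. Choose $N$ so that it is at most $1/\beta$.
\end{proof}

In some games nothing is lost. For $l(x,y)=\cos(x-y)$ the equilibrium is uniform and $S$ commutes with $M$. Then \eqref{eq:bdd} gives $\calE(a)=\calE_0(a)=\sqrt{2a}$ for every $\beta$. In general, however, the factor $2r$ cannot be improved.

\begin{proposition}\label{prop:sharp}
For every integer $r\ge1$ and $0<\epsilon<1$ there are a trigonometric polynomial $l$ of rank $r$ on $\bT\times\bT$ and a $\beta\ge1$ such that $G=0$ and
\[
\max_z\Sigma(\phi^z)\ge(2r-\epsilon)\max_z\|\phi^z\|_2^2 .
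\]
In particular, $\calE(a)\ge\calE_0((2r-\epsilon)a)$ for all $a>0$.
\end{proposition}

\begin{proof}
The construction concentrates almost all of the trace in \eqref{eq:sum} on one direction. Fix a small $\delta>0$. Let $b$ be the first coordinate vector of $\bR^r$, let $e_1,\dots,e_r$ be an orthonormal basis with every $e_j\cdot b\ne0$, and put $\Omega=\sum_jj\,e_je_j^\top$. Choose distinct positive integers $k_1,\dots,k_r$ and set $A=\operatorname{diag}(k_i^2)$. By taking $k_1$ large with the others fixed, we can ensure that
\begin{equation}\label{eq:k}
\sum_{j=1}^r\frac{(e_j\cdot A^{1/2}b)^2}{e_j\cdot Ae_j}>r-\delta,
\end{equation}
since each term tends to one.

We need a mean-zero trigonometric polynomial $h:\bT\to\bR^r$ and a $c>0$ such that, with respect to the uniform measure,
\[
h(0)=b,\quad\sup|h|\le1+\delta,\quad\|h\|_2\le\delta,\quad\big((h_i',h_j')\big)_{ij}=\Gamma:=c^2A^{-1/2}\Omega^2A^{-1/2}.
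\]
Take $\psi(y)=m^{-1}\sum_{j=1}^m\cos jy$, $\zeta_i(y)=\sqrt2\sin((m'+i)y)/(m'+i)$ and
\[
h=\psi\,b+\big(\Gamma-\|\psi'\|_2^2\,bb^\top\big)^{1/2}\zeta .
\]
The $\zeta_i'$ are orthonormal and orthogonal to $\psi'$. All four conditions thus hold if $m$, then $c$, and then $m'$ are large enough.

Now let $u_i(x)=\sqrt2\cos(Nk_ix)$, $l(x,y)=u(x)\cdot h(y)$ and $\beta=\kappa N/c$, with $N$ an integer and $\kappa>0$. The game has rank $r$, the equilibrium is uniform, $G=0$ and $M=-\Delta$. We have $Q_tu_1=\alpha(t)\cdot u+g_t$, where $\alpha(0)=b$, $g_0=0$ and
\[
\dot\alpha_i=-N^2(A\alpha)_i+\beta(h_i',g_t'),\qquad\dot g_t=g_t''-\beta N^2(A\alpha)\cdot h .
\]
Set $\xi_N(s)=A^{1/2}\alpha(s/N^2)$. Then
\[
g_{s/N^2}=-\beta\int_0^s\big(A^{1/2}\xi_N(s')\big)\cdot P_{(s-s')/N^2}h\;ds' .
\]
Substituting this gives the Volterra equation
\[
\dot\xi_N(s)=-A\xi_N(s)-\frac{\kappa^2}{c^2}\int_0^sA^{1/2}\,\Gamma_{(s-s')/N^2}\,A^{1/2}\xi_N(s')\,ds',
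\]
where $\Gamma_t=((h_i',P_th_j'))_{ij}\to\Gamma$ as $t\to0$. By Gr\"onwall's lemma, as $N\to\infty$ we have, locally uniformly in $s$,
\[
\xi_N\to\xi,\qquad N^{-2}\|\nabla Q_{s/N^2}u_1\|_2^2\to|\xi(s)|^2+|\eta(s)|^2,
\]
where
\[
\dot\xi=-A\xi+\kappa\Omega\eta,\qquad\dot\eta=-\kappa\Omega\xi,\qquad\xi(0)=A^{1/2}b,\quad\eta(0)=0 .
\]
The vector $q(s)=e^{i\kappa\Omega s}(\xi+i\eta)$ satisfies $|q|^2=|\xi|^2+|\eta|^2$ and
\[
\dot q=-\tfrac12e^{i\kappa\Omega s}A\big(e^{-i\kappa\Omega s}q+e^{i\kappa\Omega s}\bar q\big).
\]
In the basis $(e_j)$, every coefficient oscillates with frequency at least $\kappa$, except the diagonal coefficients of $q$. An integration by parts shows that the oscillating terms vanish as $\kappa\to\infty$. Hence
\[
|q(s)|^2\to\sum_j(e_j\cdot A^{1/2}b)^2e^{-(e_j\cdot Ae_j)s}.
\]
By Fatou's lemma, applied to both limits, and \eqref{eq:k}, we can choose $\kappa$ and then $N$ so that $\beta\ge1$ and $\Sigma(u_1)\ge2(r-\delta)$.

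Finally, $\phi^{(x,y)}=h(y)\cdot u-u(x)\cdot h$, and the second term has norm at most $\sqrt{2r}\,\delta$. Thus $\max_z\|\phi^z\|_2^2\le(1+\delta)^2+2r\delta^2$. At $y=0$ the first term is $u_1$. Theorem \ref{thm:sum} gives $\Sigma(g)\le(1+2r)\|g\|_2^2$ on $\calH_y$, so
\[
\sqrt{\Sigma(\phi^{(x,0)})}\ge\sqrt{2(r-\delta)}-\sqrt{2r(1+2r)}\,\delta .
\]
Taking $\delta$ small proves the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ar68} D.~G. Aronson, Non-negative solutions of linear parabolic equations, \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968).

\bibitem{BGL14} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{BDF12} A. Budhiraja, P. Dupuis and M. Fischer, Large deviation properties of weakly interacting processes via weak convergence methods, \emph{Ann. Probab.} 40 (2012).

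\bibitem{CMWW} Y. Cai, S. Mitra, X. Wang and A. Wibisono, On the convergence of min-max Langevin dynamics and algorithm, arXiv:2412.20471.

\bibitem{CDV07} A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, \emph{Found. Comput. Math.} 7 (2007).

\bibitem{DG89} D.~A. Dawson and J. G\"artner, Large deviations, free energy functional and quasi-potential for a mean field model of interacting diffusions, \emph{Mem. Amer. Math. Soc.} 78 (1989).

\bibitem{DEJ20} C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff and J. Bruna, A mean-field analysis of two-player zero-sum games, \emph{NeurIPS}, 2020.

\bibitem{FW12} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.

\bibitem{HLC19} Y.-P. Hsieh, C. Liu and V. Cevher, Finding mixed Nash equilibria of generative adversarial networks, \emph{ICML}, 2019.

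\bibitem{Lu23} Y. Lu, Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: a mean-field perspective, \emph{ICML}, 2023.

\bibitem{LM25} Y. Lu and P. Monmarch\'e, Convergence of time-averaged mean field gradient descent dynamics for continuous multi-player zero-sum games, arXiv:2505.07642.

\bibitem{MPV26} J.-C. Mourrat and L. Pillaud-Vivien, Oscillating solutions to the mean-field Langevin descent-ascent flow, arXiv:2604.11134.

\bibitem{NN22} V. Nilsson and P. Nyquist, Large deviations for interacting particle dynamics for finding mixed equilibria in zero-sum games, arXiv:2206.15177.

\bibitem{Nit24} A. Nitanda, Improved particle approximation error for mean field neural networks, \emph{NeurIPS}, 2024.

\bibitem{OC93} C.~A. O'Cinneide, Entrywise perturbation theory and error analysis for Markov chains, \emph{Numer. Math.} 65 (1993).

\bibitem{SSMC26} G. Seo, M. Shin, P. Monmarch\'e and B. Choi, Local exponential stability of mean-field Langevin descent-ascent and associated particle system, arXiv:2602.01564.

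\bibitem{St70} E.~M. Stein, \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}, Princeton University Press, 1970.

\bibitem{Tal76} G. Talenti, Elliptic equations and rearrangements, \emph{Ann. Scuola Norm. Sup. Pisa} 3 (1976).

\bibitem{WC24} G. Wang and L. Chizat, Open problem: convergence of single-timescale mean-field Langevin descent-ascent for two-player zero-sum games, \emph{COLT}, 2024.

\bibitem{WC26} G. Wang and L. Chizat, Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games, arXiv:2602.11999.

\bibitem{Wil72} J.~C. Willems, Dissipative dynamical systems, part II: linear systems with quadratic supply rates, \emph{Arch. Rational Mech. Anal.} 45 (1972).

\end{thebibliography}

\end{document}
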